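# A Critical Connectivity Radius for Recovering Communities in the Sparse Geometric Block Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** Motivated by the task of clustering data of which only a sparse proximity graph is seen, we study the geometric block model of Abbe, Boix-Adserà, Ralli and Sandon. Points are drawn from a mixture of two Gaussians, nearby points are joined so that the mean degree is bounded, and the positions are discarded. We prove their conjecture that the two communities can be weakly recovered, in polynomial time, exactly when the means differ and the graph has a giant component. The result holds in every dimension $d\ge2$ and comes with a formula for the best possible accuracy. We also show that graph powering approaches this accuracy for almost every choice of parameters with a single giant component.

**Contents.** 1. Introduction and Related Works. 2. Procedure. 3. Random Geometric Graphs. 4. Partition Model. 5. Segmentation: Critical Radius and Spectral Calculations. 6. Conclusions. 7. Appendix.

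## 1. Introduction and Related Works

A similarity graph can be viewed as what remains of a data set after its coordinates have been erased. If the data come from two populations, one would like to recover the populations from the graph. When a typical vertex has a bounded number of neighbors, a positive fraction of the vertices lie in tiny components, and dense local clumps dominate the adjacency spectrum. The natural question is how large the connectivity radius must be before any method beats guessing.

In [2], Abbe, Boix-Adserà, Ralli and Sandon pose this question for a planar mixture of two standard Gaussians with means at distance $s$, where points are joined within distance $t/\sqrt n$. They conjecture that weak recovery is efficiently solvable if and only if $s>0$ and there is a giant component. They also introduce *graph powering*, which joins all vertices within graph distance $r$ and splits the result by its second eigenvector. They prove that powering reaches the threshold of the stochastic block model. On heuristic and numerical grounds, they conjecture that it also succeeds in the geometric model.

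In [10], spectral clustering is analyzed for a high dimensional Gaussian mixture graph of growing degree. In [3, 5], the positions are uniform and independent of the labels, and the degree again grows. In [1, 7], the positions are given to the algorithm. None of these works covers hidden positions at bounded degree.

In [13, 14], the giant components of a non-uniform random geometric graph are matched with the components of a level set of the density. This answers the question when that level set has two well-separated pieces. The difficulty is a single giant containing both communities. For $s\le2$ this is the only supercritical case, and the density has no valley along which to cut.

In [12], Murphy approaches segmentation through the critical radius at which a giant cluster forms, and studies that radius by cutting the region into cells where percolation theory applies. We also study a critical radius and work with cells, although no theorem of [12] is used. Our cells are small enough that the intensity is nearly constant on each, and we record the number of edges needed to cross them. Above the critical radius, these crossing costs determine a geometry on the giant, from which the communities can be read.

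The homogeneous crossing estimate is due to Yao, Chen and Guo [18]. A passage from such an estimate to a conformal metric appears in [8], for power-weighted paths. Our spectral arguments adapt the kernel approximation of [9], the variational method of [6], and the harmonic approximation and tunneling ideas of [17].

In sec. (2), we outline the argument. In sec. (3), we state the results and bound the accuracy of every estimator. In sec. (4), we find the limit of the graph distance. In sec. (5), we construct the estimators and prove the main theorems.

## 2. Procedure

Near a point $x$, the sample resembles a Poisson process whose intensity $\lambda(x)$ is proportional to the density. Large components occupy the region $D$ where $\lambda$ is supercritical. Small components are useless for recovery, because isomorphic ones are exchangeable and are divided evenly between the communities.

On $D$, the rescaled graph distance converges to a metric $\varrho$. This metric involves a time constant that has no known formula, so we work only with its monotonicity and with symmetry. The reflection exchanging the two communities preserves $\varrho$. Consequently, averaging over $\varrho$-balls preserves the class of odd functions that have the correct sign on each side.

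It then suffices to produce one such function from the graph. We first build one from ball volumes and distances, which gives the threshold. We then show that the second eigenfunction of the averaging operator is another, which gives the result on powering.

## 3. Random Geometric Graphs

### 3.1 Definitions

Fix $d\ge2$, $s\ge0$ and $t>0$, and put $a=s/2$. Write $x=(x_1,x')$ and $\bar x=(-x_1,x')$. The words *even* and *odd* refer to this reflection. The unit ball has volume $v_d$, and "w.h.p." means with probability tending to $1$ as $n\to\infty$.

**Definition 1.** Let $\sigma_1,\dots,\sigma_n$ be independent uniform signs. Given these, let $X_i\sim N(a\sigma_ie_1,I_d)$ independently. Let $h=h_n$ satisfy $n^{1/d}h\to t$. The *geometric block model* is the graph $G$ on $\{1,\dots,n\}$ joining $i$ and $j$ when $|X_i-X_j|\le h$. Its graph distance is denoted by $\operatorname{dist}$.

The density of $X_i$, the conditional mean of its label, and the local intensity are
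$$f(x)=(2\pi)^{-d/2}e^{-(|x|^2+a^2)/2}\cosh(ax_1),\qquad \tau(x)=\tanh(ax_1),\qquad \lambda(x)=t^df(x).$$
Put $\lambda_*=\max\lambda$. For $a\le1$, the origin is the only critical point of $f$. For $a>1$, there are also two modes on the first axis.

**Definition 2.** An *estimator* is a possibly randomized function $\hat\sigma(G)\in\{\pm1\}^n$. Its *overlap* is $|n^{-1}\sum_i\hat\sigma_i\sigma_i|$. It achieves *weak recovery* if its overlap exceeds a positive constant w.h.p.

**Definition 3.** Let $\mathcal G$ be the largest component of $G$, and let $A^{(r)}_{ij}=\mathbf 1\{\operatorname{dist}(i,j)\le r\}$ for $i,j\in\mathcal G$. *Graph powering* labels $\mathcal G$ by the signs of an eigenvector for the second largest eigenvalue of $A^{(r)}$. Zero entries and other vertices are labeled $+1$.

### 3.2 Some Important Results

Join the points of a Poisson process of intensity $\ell$ in $\mathbb R^d$ at distance at most $1$. Add a point at the origin. Let $\theta_k(\ell)$ be the probability that its component has more than $k$ vertices, and put $\theta=\lim_k\theta_k$. Diameters below are Euclidean.

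**Theorem 4** ([11], [14, Chs. 9–10], [15], [18]). *There is $\lambda_c\in(0,\infty)$ with the following properties. The bounds hold for large $R$ and $|x|$, with $c>0$ depending on the fixed parameters.*

*(a) $\theta$ vanishes below $\lambda_c$. Above $\lambda_c$ it is positive, non-decreasing and continuous, and the infinite component is unique.*

*(b) If $\ell<\lambda_c$, the component of the origin has diameter at least $R$ with probability at most $e^{-cR}$.*

*(c) If $\ell>\lambda_c$, then with probability at least $1-e^{-cR}$ the graph restricted to $[-R,R]^d$ has exactly one component of diameter at least $R/4$, and that component has diameter at least $R$.*

*(d) If $\ell>\lambda_c$, there is $\mu(\ell)\in[1,\infty)$ such that the following holds for every $\eta>0$. After adding points at $0$ and $x$, the probability that both lie in the infinite component and $|\operatorname{dist}(0,x)-\mu(\ell)|x||>\eta|x|$ is at most $e^{-c|x|}$.*

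### 3.3 The Critical Radius

Define
$$t_c=\Big(\frac{\lambda_c}{\max f}\Big)^{1/d},\qquad q^*=\int\theta(\lambda(x))\,|\tau(x)|\,f(x)\,dx .$$
For example, $t_c=\sqrt{2\pi\lambda_c}\,e^{s^2/16}$ when $d=2$ and $s\le2$. The level sets of $f$ are null, so $q^*>0$ exactly when $s>0$ and $t>t_c$.

**Theorem 5.** *The graph has a component of linear size w.h.p. if $t>t_c$, and all its components have size $o_P(n)$ otherwise. For every $\eta>0$:*

*(a) every estimator has overlap at most $q^*+\eta$ w.h.p.;*

*(b) some polynomial-time estimator, depending on $d,s,t,\eta$, has overlap at least $q^*-\eta$ w.h.p.*

*In particular, weak recovery is possible if and only if $s>0$ and there is a giant component, and it is then possible in polynomial time.*

For the second result, set $\mu=\infty$ on $(-\infty,\lambda_c]$. By lem. (22) in the appendix, $\mu$ is non-increasing. Write $\mu_-\ge\mu\ge\mu_+$ for its left and right limits, and define
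$$F(\ell)=t^{-d}\,\ell\,\theta(\ell)\,\mu_-(\ell)^{-d}.$$
This function vanishes for $\ell\le\lambda_c$. Above $\lambda_c$ it is strictly increasing and left-continuous, and $F(\ell)/\ell$ is non-decreasing.

**Theorem 6.** *Suppose that $\lambda(0)>\lambda_c$ and that one of the following holds:*

*(i) $s>2$;*

*(ii) $0<s<2$ and $F$ has a finite left derivative at $\lambda_*$.*

*Then, for every sufficiently small fixed $\varepsilon>0$, graph powering with $r=\lfloor\varepsilon/h\rfloor$ has overlap at least $q^*-s\varepsilon^2/2-o_P(1)$.*

Monotone functions are differentiable almost everywhere. Hence, for each $0<s<2$, condition (ii) holds for almost every $t>t_c$. If $\lambda(0)<\lambda_c<\lambda_*$, we will see that there are two giants, and that they already give overlap $q^*$. Both theorems are proved in sec. (5).

### 3.4 Bounded Components

One coupling is used throughout. Take a Poisson process of pairs $(x,u)\in\mathbb R^d\times(0,\infty)$ with intensity $h^{-d}$. Let $\mathcal P_\ell$ consist of the positions with mark $u\le\ell$, joined within distance $h$. For $\ell>\lambda_c$, let $\mathcal C_\ell$ be its infinite component. Both sets increase with $\ell$.

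Order the pairs by $u/\lambda(x)$. The first $n$ positions are independent with density $f$, and the $n$th ratio tends to $1$ in probability. Thus the sample is the set of positions with
$$u\le(1+o_P(1))\lambda(x).\tag{1}$$
The same holds for $n-1$ or $n-2$ points. For fixed $x$ and $R$, the sample therefore agrees with $\mathcal P_{\lambda(x)}$ on $B(x,Rh)$ w.h.p.

The *type* of a vertex is the isomorphism class of its component, rooted at that vertex. Let $\mathcal B_k$ be the set of vertices whose components have more than $k$ vertices.

**Lemma 7.** *Let $g$ be bounded and measurable. Let $T$ be a finite type, and let $\pi_T(\ell)$ be its probability for a point added to $\mathcal P_\ell$. Then, in $L^2$,*
$$\frac1n\sum_{i\text{ of type }T}g(X_i)\to\int g\,\pi_T(\lambda)f,\qquad \frac1n\sum_{i\in\mathcal B_k}g(X_i)\to\int g\,\theta_k(\lambda)f .$$

**Proof.** Each event is determined within distance $O(h)$ of the vertex. Given $X_1=x$ and $X_2=y\ne x$, the two windows are eventually disjoint and agree w.h.p. with independent homogeneous processes. Dominated convergence gives the first two moments of each sum. ∎

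**Lemma 8.** *For every estimator and fixed $k$,*
$$\frac1n\sum_i\hat\sigma_i\sigma_i=\frac1n\sum_{i\in\mathcal B_k}\hat\sigma_i\tau(X_i)+o_P(1).$$

**Proof.** Condition on the estimator's own randomness, and put $\tau_i=\tau(X_i)$. Given the positions, $\hat\sigma$ is fixed and the $\sigma_i$ are independent with means $\tau_i$. We may therefore replace $\sigma_i$ by $\tau_i$.

Let $I$ be the set of vertices of a given type with at most $k$ vertices. The automorphism group of $G$ acts transitively on the $N$ ordered pairs of vertices of $I$ lying in different components. It also preserves the conditional law of the positions given $G$. Hence $\mathbf E[\tau_i\tau_j\mid G]$ has a common value $\gamma$ on these pairs. There are at most $kn$ other pairs in $I$, so
$$\mathbf E\Big[\Big(\sum_{I}\hat\sigma_i\tau_i\Big)^2\Bigm|G\Big]\le kn+N|\gamma|\le2kn+\mathbf E\Big[\Big(\sum_I\tau_i\Big)^2\Bigm|G\Big].$$
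Since $\tau$ is odd and $f$ is even, lem. (7) shows that the right side has expectation $o(n^2)$. Sum over the finitely many types. ∎

**Corollary 9.** *Part (a) of thm. (5) holds. If $t\le t_c$, all components have size $o_P(n)$.*

**Proof.** By lems. (7, 8), the overlap is at most $\int\theta_k(\lambda)|\tau|f+o_P(1)$. The largest component has at most $\max(k,|\mathcal B_k|)$ vertices. Let $k\to\infty$ in both bounds. ∎

## 4. Partition Model

In this section, $t>t_c$ and $\lambda(0)\ne\lambda_c$. Thus $\lambda_c$ is a regular value of $\lambda$.

### 4.1 Definitions

**Definition 10.** Let $D=\{\lambda>\lambda_c\}$ and $D_\pm=D\cap\{\pm x_1>0\}$. Let $\nu$ be the measure on $D$ with density $p=\theta(\lambda)f$. For $x,y\in D$, define
$$\varrho(x,y)=\inf_\gamma\int_\gamma\mu_-(\lambda),$$
where the integral is with respect to arc length and $\gamma$ ranges over rectifiable paths in $D$ from $x$ to $y$.

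The density $f$ increases as $x'$ shrinks to $0$, and it is unimodal on the positive first axis. Hence $D$ is connected if $\lambda(0)>\lambda_c$, and its components are $D_\pm$ otherwise. For the same reason, $D_\varepsilon=D\cap\{x_1>\varepsilon\}$ is connected. Note that $\varrho(x,y)\ge|x-y|$.

### 4.2 Graph Distance

In the next two lemmas, probabilities are conditional on $X_1=x$ and $X_2=y$, where $x\ne y$ lie in the same component of $D$.

**Lemma 11.** *For every $\eta>0$,*
$$\lim_{k\to\infty}\limsup_{n\to\infty}\mathbf P\big(1,2\in\mathcal B_k,\ h\operatorname{dist}(1,2)>\varrho(x,y)+\eta\big)=0.$$

**Proof.** By dominated convergence, there are a path $\gamma$ from $x$ to $y$ and $\delta>0$ such that
$$\ell_0:=\min_\gamma\lambda-3\delta>\lambda_c,\qquad\int_\gamma\mu(\lambda-3\delta)<\varrho(x,y)+\eta/2.$$
Choose $\alpha>0$ so that $\lambda$ varies by less than $\delta$ on every ball of radius $2\mu(\ell_0)\alpha$. Partition $\gamma$ at points $z_0=x,\dots,z_N=y$ into arcs of length at most $\alpha$. The $j$th *cell* is $B(z_j,2\mu(\ell_0)\alpha)$. By (1), w.h.p. the sample contains every point of $\mathcal P_{\lambda(z_j)-2\delta}$ in this cell.

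We first attach the endpoints. If $x$ has an infinite component in $\mathcal P_{\lambda(x)}\cup\{x\}$, then uniqueness puts it at finite graph distance from $\mathcal C_{\ell_0}$. Consider the event that its component has more than $k$ vertices but this distance exceeds $k$. Its probability does not depend on $n$, by scaling, and tends to $0$ as $k\to\infty$. The same is true at $y$.

Now use local agreement with the sample. Outside an event that is negligible in the stated limit, $1,2\in\mathcal B_k$ implies that $x$ and $y$ are joined in $G$, by at most $k$ edges each, to points $w_0,w_N\in\mathcal C_{\ell_0}$.

By lem. (22), we may choose the remaining $w_j\in\mathcal C_{\ell_0}$ within $\sqrt h$ of $z_j$. Both $w_j$ and $w_{j+1}$ belong to $\mathcal C_{\lambda(z_j)-2\delta}$. By the same lemma, they are joined there by at most
$$h^{-1}\big(\mu(\lambda(z_j)-2\delta)\,|z_j-z_{j+1}|+o_P(1)\big)$$
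edges. Such a path cannot leave the $j$th cell, so it is a path in $G$. On the $j$th arc, $\mu(\lambda(z_j)-2\delta)\le\mu(\lambda-3\delta)$. Summing over $j$ proves the lemma. ∎

**Lemma 12.** *If $L<\varrho(x,y)$, then $\mathbf P(h\operatorname{dist}(1,2)\le L)\to0$.*

**Proof.** Suppose not. For $\delta\in(0,1)$, put
$$g_\delta=\min\{\mu_+(\lambda+4\delta),1/\delta\}.$$
This function is lower semicontinuous and at least $1$. It increases to $\mu_+(\lambda)$ as $\delta\downarrow0$. Choose $\alpha$ so that $\lambda$ varies by less than $\delta$ on balls of radius $\alpha$.

Take a graph path from $x$ to $y$ with at most $L/h$ edges. Remove its end edges, and partition the rest into a bounded number of pieces with at most $\alpha/h$ edges each. By (1), a piece from $u$ to $v$ lies in $\mathcal P_\ell$ for some $\ell\in[\lambda(u)+2\delta,\lambda(u)+3\delta]$. We can select $\ell$ from a fixed finite set that omits $\lambda_c$.

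Apply lem. (22) to these finitely many intensities. For each piece, either $|u-v|\le\sqrt h$, or $\ell>\lambda_c$ and $h$ times its number of edges is at least $\mu(\ell)|u-v|-o_P(1)$. On the segment $[u,v]$ we have $g_\delta\le\min\{\mu(\ell),1/\delta\}$. Replacing pieces by segments thus shows that there exists a path $\gamma_\delta$ from $x$ to $y$ with $\int_{\gamma_\delta}g_\delta\le L+\delta$.

These paths have bounded length. With constant-speed parametrizations, a subsequence converges uniformly to a path $\gamma$ as $\delta\downarrow0$. Lower semicontinuity of weighted length gives $\int_\gamma g_\delta\le L$ for each fixed $\delta$. Hence $\int_\gamma\mu_+(\lambda)\le L$.

The last integrand is infinite on the open set $\{\lambda<\lambda_c\}$, so $\gamma\subset\overline D$. Now lem. (23) gives $\varrho(x,y)\le L$, a contradiction. ∎

### 4.3 Giant Component

Call a set of vertices *negligible* if its size divided by $n$ tends to $0$ in probability as $n\to\infty$ and then $k\to\infty$.

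**Proposition 13.** *(a) If $\lambda(0)>\lambda_c$, then $\mathcal G$ differs negligibly from $\mathcal B_k$, and $\nu_n=n^{-1}\sum_{i\in\mathcal G}\delta_{X_i}$ converges weakly to $\nu$ in probability. For each $\eta>0$, all but $o_P(n^2)$ pairs $i,j\in\mathcal G$ have positions in $D$ and satisfy*
$$|h\operatorname{dist}(i,j)-\varrho(X_i,X_j)|\le\eta.$$

*(b) If $\lambda(0)<\lambda_c$, then $\mathcal G$ differs negligibly from one of the two sets $\{i\in\mathcal B_k:X_i\in D_\pm\}$.*

**Proof.** By lem. (7), the vertices of $\mathcal B_k$ outside $D$ are negligible. Let $D'$ be a component of $D$. The vertices of $\mathcal B_k$ in $D'$ have limiting proportion $\nu(D')>0$. By lem. (11) and dominated convergence, a vanishing proportion of their pairs are disconnected. One component therefore contains all but a negligible set of them.

In case (a), this component must be $\mathcal G$. The remaining assertions follow from lems. (7, 11, 12).

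In case (b), $\lambda$ is bounded by a subcritical constant on some slab $|x_1|\le c$. All sample points lie in $B(0,\log n)$ w.h.p. By (1) and lem. (22), no component crosses the slab. The two components just found are therefore distinct, and $\mathcal G$ is one of them. ∎

For the rest of this section, assume $\lambda(0)>\lambda_c$. Functions on $D$ or $D\times D$ are extended by zero.

**Definition 14.** A random vector $v$ indexed by $\mathcal G$ *tracks* a bounded continuous function $g$ on $D$ if $n^{-1}\sum_{i\in\mathcal G}|v_i-g(X_i)|\to0$ in probability.

**Corollary 15.** *Let $w:[0,\infty)\to\mathbb R$ be bounded, with finitely many discontinuities.*

*(a) $n^{-2}\sum_{i,j\in\mathcal G}|w(h\operatorname{dist}(i,j))-w(\varrho(X_i,X_j))|\to0$ in probability.*

*(b) If $v$ tracks $g$, then the vector with entries $n^{-1}\sum_jw(h\operatorname{dist}(i,j))v_j$ tracks $x\mapsto\int w(\varrho(x,y))g(y)\,d\nu(y)$.*

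*(c) Suppose that $v$, up to a global sign, tracks an odd function that is positive on an open set $O\subset D_+$. Then an estimator equal to $\operatorname{sign}v$ on $\mathcal G$ has overlap at least $q^*-4\int_{D_+\setminus O}\tau\,d\nu-o_P(1)$.*

**Proof.** By lem. (24), $\varrho$ is continuous and its spheres are null. Together with prop. (13), this gives (a).

The target function in (b) is continuous by dominated convergence. By (a), we may replace the $i$th entry by $\int w(\varrho(X_i,y))g(y)\,d\nu_n(y)$. Its mean square error expands into integrals of bounded, almost everywhere continuous functions against powers of $\nu_n$. The limit is the same expression with $\nu$, which is zero.

For (c), lem. (8) and prop. (13) reduce the overlap to $|n^{-1}\sum_{\mathcal G}\hat\sigma_i\tau(X_i)|+o_P(1)$. For each $\delta>0$, the signs agree with those of the tracked function at all but $o_P(n)$ vertices where its absolute value exceeds $\delta$. Bound the other terms below by $-|\tau(X_i)|$, and let $\delta\downarrow0$. ∎

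The density of $X_{i,1}$ is at most $(2\pi)^{-1/2}$, and $|\tau(x)|\le a|x_1|$. Hence
$$4\int_{D_+\setminus D_\varepsilon}\tau\,d\nu\le a\varepsilon^2.\tag{2}$$

## 5. Segmentation: Critical Radius and Spectral Calculations

Unless stated otherwise, $s>0$ and $\lambda(0)>\lambda_c$. Put $\mu_*=\mu_-(\lambda_*)$, and define
$$K_\varepsilon g(x)=\int\mathbf 1\{\varrho(x,y)\le\varepsilon\}\,g(y)\,d\nu(y).$$
This is a self-adjoint Hilbert–Schmidt operator on $L^2(\nu)$ that commutes with the reflection. By lem. (24), its range consists of bounded continuous functions.

### 5.1 Volume and Reflection

Let $\lambda^+(x)$ and $\lambda^-(x)$ be the maximum and minimum of $\lambda$ on the closed ball $B(x,\varepsilon)$.

**Lemma 16.** *For $x\in D$, the closed $\varrho$-ball of radius $\varepsilon$ about $x$ lies in $B(x,\varepsilon/\mu_-(\lambda^+))$ and contains $B(x,\varepsilon/\mu_-(\lambda^-))$. Consequently,*
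$$F(\lambda^-(x))\le\frac{K_\varepsilon1(x)}{v_d\varepsilon^d}\le F(\lambda^+(x)).$$

**Proof.** The weight defining $\varrho$ is at least $1$ everywhere. On $B(x,\varepsilon)$ it lies between $\mu_-(\lambda^+)$ and $\mu_-(\lambda^-)$. This gives the first inclusion, and straight segments give the second. Finally, $p=t^{-d}\lambda\theta(\lambda)$ is monotone in $\lambda$. ∎

**Lemma 17.** *For $x,y\in D_+$, we have $\varrho(x,y)\le\varrho(x,\bar y)$. Let $g$ be bounded, continuous, odd, non-negative on $D_+$, and positive somewhere in $D_\varepsilon$. Then the open sets $O_m=\{x\in D_\varepsilon:K_\varepsilon^mg(x)>0\}$ increase to $D_\varepsilon$.*

**Proof.** The folding map $z\mapsto(|z_1|,z')$ preserves weighted length. It turns a path from $x$ to $\bar y$ into a path from $x$ to $y$, which proves the inequality.

For odd $g$ and $x\in D_+$,
$$K_\varepsilon g(x)=\int_{D_+}\big(\mathbf 1\{\varrho(x,y)\le\varepsilon\}-\mathbf 1\{\varrho(x,\bar y)\le\varepsilon\}\big)g(y)\,d\nu(y).\tag{3}$$
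This kernel is non-negative, and its second term vanishes when $x_1>\varepsilon$. Thus $O_{m+1}$ contains every point of $D_\varepsilon$ at $\varrho$-distance less than $\varepsilon$ from $O_m$. The union of the $O_m$ is non-empty, open and closed in the connected set $D_\varepsilon$. ∎

### 5.2 Recovery Above the Critical Radius

**Lemma 18.** *In polynomial time, one can compute from $G$ a vector that, up to a global sign, tracks a non-zero odd function which is non-negative on $D_+$.*

**Proof.** We start from the all-ones vector and use two operations: the averages of cor. (15b), and continuous functions applied coordinatewise to bounded vectors. Both preserve tracking. The limiting functions are invariant under $x\mapsto\bar x$ and $x\mapsto-x$.

Fix $\lambda_c<\ell_1<\ell_2<\lambda_*$. By lem. (16) and strict monotonicity of $F$, for small $\rho$ there is a gap between the values of $K_\rho1$ on $\{\lambda\le\ell_1\}$ and on $\{\lambda\ge\ell_2\}$. Applying a continuous ramp, we can track a function $\omega:D\to[0,1]$ that equals $0$ on the first set and $1$ on the second.

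We next track a non-zero even function $\zeta\ge0$ with the following property for some $L>0$:

$(*)$ The set $\{\zeta>0\}$ misses the hyperplane $x_1=0$. Two of its points have $\varrho<L$ if they are on the same side, and $\varrho>L$ otherwise.

If $a>1$, take $\zeta=\omega$ with $\ell_1$ close to $\lambda_*$. Its support lies in small neighborhoods of the two modes.

If $a\le1$, put $\eta=a^2/800$. For a small $R>0$, let $R'=R\sqrt{1-\eta/4}$, and take $\ell_1=\lambda(Re_1)$ and $\ell_2=\lambda(R'e_1)$. Every $x$ with $\lambda(x)\ge\ell_1$ satisfies $|x_1|\le R$ and
$$\frac{a^2}4(R^2-x_1^2)\le\log\cosh(aR)-\log\cosh(ax_1)\le\frac{R^2-|x|^2}2.\tag{4}$$
In particular, $|x|\le R$. By left-continuity of $\mu_-$, we may take $R$ so small that, on $B(0,R)$,
$$|x-y|^2\le\varrho(x,y)^2/\mu_*^2\le|x-y|^2+\eta R^2/4.$$

Let $Y$ have law proportional to $\omega\nu$, so that $\mathbf EY=0$. We can track
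$$M(x)=\mathbf E\min\{\varrho(x,Y)/\mu_*,3R\}^2-\mathbf E|Y|^2,$$
and $|x|^2\le M(x)\le|x|^2+\eta R^2/4$ on $B(0,R)$. Define
$$\zeta=\omega\cdot\big(M-(1-\eta/2)R^2\big)_+ .$$
Then $\zeta(R'e_1)>0$. If $\zeta(x)>0$, then $|x|^2\ge(1-\eta)R^2$, and (4) gives $|x'|^2\le R^2-x_1^2\le R^2/400$. So $x$ is within $R/10$ of one of the points $\pm Re_1$, and $(*)$ holds with $L=\mu_*R$.

Finally, let $v\ge0$ be the bounded vector tracking $\zeta$. Choose a vertex $j$ with probability proportional to $v_j$, and output the entries
$$v_i\operatorname{sign}\big(L-h\operatorname{dist}(i,j)\big).$$
W.h.p. the selection probabilities are $O(1/n)$ and $\zeta(X_j)>0$. By cor. (15a) and $(*)$, the output tracks $\zeta(x)\operatorname{sign}(x_1)$ up to a global sign. ∎

**Proof.** *(Theorem 5)* By cor. (9), it remains to treat $t>t_c$. Part (b) is trivial for $s=0$. If $\lambda(0)\ne\lambda_c$, a giant exists by prop. (13).

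Suppose $\lambda(0)>\lambda_c$. Take the vector of lem. (18), and choose $\varepsilon$ so small that its limit is positive somewhere in $D_\varepsilon$ and $a\varepsilon^2<\eta/2$. Multiply the vector $m$ times by $A^{(r)}/n$, where $r=\lfloor\varepsilon/h\rfloor$, and output the signs. By cor. (15), lem. (17) and (2), the overlap is at least $q^*-\eta$ w.h.p. for a sufficiently large constant $m$. The algorithm uses all-pairs distances and a bounded number of matrix-vector products.

Suppose $\lambda(0)<\lambda_c$. Label $\mathcal G$ by $+1$ and every other vertex by $-1$. By prop. (13b) and lems. (7, 8), the overlap tends to $q^*$.

Suppose $\lambda(0)=\lambda_c$. For $\alpha<1$ close to $1$, the first $\lfloor\alpha n\rfloor$ vertices form the model with parameter $\alpha^{1/d}t>t_c$. This falls under the preceding case, and in particular it has a giant. Label the remaining vertices by fair coins. The overlap tends to $\alpha q^*(\alpha^{1/d}t)$. By thm. (4a) and dominated convergence, this tends to $q^*(t)$ as $\alpha\uparrow1$. ∎

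### 5.3 The Second Eigenfunction

Put $b=\varepsilon/\mu_*$. Multiplication by $\sqrt p$ identifies $K_\varepsilon/(v_d\varepsilon^dF(\lambda_*))$ with the operator on $L^2(D,dx)$ whose kernel is
$$J(x,y)=\frac{\sqrt{p(x)p(y)}}{v_db^d\max p}\,\mathbf 1\{\varrho(x,y)\le\varepsilon\}.$$
Extend $J$ by zero to $\mathbb R^d\times\mathbb R^d$. For every $\eta\in(0,1)$,
$$(1-\eta)\frac{\mathbf 1\{|x-y|\le(1-\eta)b\}}{v_db^d}\le J(x,y)\le\frac{\mathbf 1\{|x-y|\le b\}}{v_db^d}.\tag{5}$$
The upper bound holds everywhere. The lower bound holds on a ball about each mode, whose radius depends on $\eta$ but not on $b$.

By the inclusions in lem. (16), the row integral $S(x)=\int J(x,y)\,dy$ satisfies
$$\frac{F(\lambda^-(x))}{F(\lambda_*)}\le S(x)\le\frac{F(\lambda^+(x))}{F(\lambda_*)}\le\frac{\lambda^+(x)}{\lambda_*}\le1.\tag{6}$$
Symmetry of $J$ gives
$$\|u\|^2-\langle u,Ju\rangle=\frac12\iint J(x,y)\big(u(x)-u(y)\big)^2+\int(1-S)u^2.\tag{7}$$

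The kernel is positive near the diagonal of the connected set $D$. By the Perron–Frobenius theorem for integral operators, its largest eigenvalue is simple. The corresponding eigenfunction is positive on $D$, and hence even.

**Theorem 19** ([4, 16]). *For a ball $B$, let*
$$I_\delta(u)=\frac1{v_d\delta^{d+2}}\iint_{B\times B}\mathbf 1\{|x-y|\le\delta\}\big(u(x)-u(y)\big)^2 .$$
*If $\|u_\delta\|$ and $I_\delta(u_\delta)$ are bounded along a sequence $\delta\to0$, then $(u_\delta)$ is precompact in $L^2(B)$. Along any subsequence converging to $u$, we have $\int_B|\nabla u|^2\le(d+2)\liminf I_\delta(u_\delta)$. Moreover, $\min_{m\in\mathbb R}\int_B(u-m)^2\le C_BI_\delta(u)$ for all small $\delta$ and all $u\in L^2(B)$.*

**Lemma 20.** *Under condition (ii) of thm. (6), for small $\varepsilon$ the second eigenvalue of $K_\varepsilon$ is positive and simple. Its eigenfunction is odd and does not vanish identically on $D_\varepsilon$.*

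**Proof.** Rescale unitarily by $x=\sqrt b\,y$, and let $\mathcal E_b$ be the form (7) divided by $b$. Put $Q(y)=(1-a^2)y_1^2+|y'|^2$. Since $\varepsilon=O(b)$, we have, locally uniformly in $y$,
$$\lambda^\pm(\sqrt b\,y)=\lambda_*\big(1-bQ(y)/2+o(b)\big).$$
By (6), the potential $(1-S(\sqrt b\,y))/b$ converges locally uniformly to $c_0Q(y)$, where
$$c_0=\frac{\lambda_*F'(\lambda_*)}{2F(\lambda_*)}\ge\frac12$$
and $F'$ is the left derivative. Also by (6), there is $c>0$ such that, for each fixed $R$ and all small $b$, the potential is at least $cR^2$ on $|y|\ge R$.

Define
$$\mathcal E(u)=\int\frac{|\nabla u|^2}{2(d+2)}+c_0Qu^2.$$
By (5) and Taylor's formula, $\mathcal E_b(u)\to\mathcal E(u)$ for smooth compactly supported $u$.

Conversely, let $u_b$ be unit vectors with $\mathcal E_b(u_b)$ bounded. The potential bound makes their mass outside $B(0,R)$ at most $C/R^2$. On each ball, apply thm. (19) with $\delta=(1-\eta)\sqrt b$, using the lower bound in (5). Letting $\eta\downarrow0$ and $R\to\infty$, we find a subsequence converging in $L^2(\mathbb R^d)$ to some $u$ with $\mathcal E(u)\le\liminf\mathcal E_b(u_b)$.

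By the min-max principle, for each fixed $j$ the $j$th lowest eigenvalue of $\mathcal E_b$ converges to that of $\mathcal E$. The eigenfunctions converge along subsequences to eigenfunctions of $\mathcal E$.

The form $\mathcal E$ is a harmonic oscillator. Its eigenvalues are a fixed positive multiple of
$$(2m_1+1)\sqrt{1-a^2}+\sum_{i=2}^d(2m_i+1),\qquad m_i\in\{0,1,\dots\}.$$
Since $0<a<1$, the second is simple, and its eigenfunction is $y_1$ times a Gaussian.

For small $b$, the second eigenvalue of $J$ is therefore simple and equals $1-O(b)$. Its eigenfunction is even or odd, and it must be odd because its limit is. It cannot be supported in $|x_1|\le\varepsilon$, which becomes a slab of width $O(\sqrt b)$ after rescaling. ∎

**Lemma 21.** *The conclusion of lem. (20) also holds for $s>2$, with no differentiability assumption.*

**Proof.** On even and odd functions, $J$ acts through the kernels $J^\pm(x,y)=J(x,y)\pm J(x,\bar y)$ on $D_+$. Both are non-negative by lem. (17). Let $\beta$ be the largest eigenvalue of $J^-$, with unit eigenfunction $\psi\ge0$. Let $z$ be the mode in $D_+$. Testing with indicators of small fixed balls about $z$ and using (5) shows that $\beta\to1$ as $b\to0$.

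*Step 1: concentration.* Let $u$ be any unit eigenfunction of $J$ with eigenvalue at least $\beta$. By (6) and (7), its $L^2$ mass outside any fixed neighborhood of the modes tends to $0$. By (5) and Cauchy–Schwarz, $\|u\|_\infty\le Cb^{-d/2}$.

On the slab $|x_1|\le z_1/2$, the function $S$ is bounded by a constant less than $1$. For $0\le w\le z_1/2$, the eigenvalue equation therefore gives
$$\sup_{|x_1|\le w}|u|\le(1-c)\sup_{|x_1|\le w+b}|u|.$$
Iterating, $|u|\le e^{-c_1/b}$ on $|x_1|\le b$, for some $c_1>0$.

*Step 2: a lower bound on $\psi$.* Let $B=B(z,\delta)$, with $\delta$ small and fixed. By Step 1, $\int_B\psi\ge cb^{d/2}$. Hence some ball of radius $b/8$ centered in $B$ carries an integral of at least $cb^{3d/2}$.

Join its center to any point of $B$ by at most $8\delta/b+1$ steps of length at most $b/4$, and place a ball of radius $b/8$ at each step. On these balls $J^-=J$. By (5) with $\eta=1/2$ and the eigenvalue equation, the minimum of $\psi$ on each ball is at least $cb^{-d}$ times its integral over the preceding ball. For small $b$, it follows that
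$$\psi\ge e^{-C_1\delta/b}\quad\text{on }B,$$
where $C_1$ does not depend on $\delta$. Fix $\delta$ with $2C_1\delta<c_1$.

*Step 3: exclusion of other eigenvalues.* Suppose that $J^+$ or $J^-$ has two orthonormal eigenfunctions with eigenvalues at least $\beta$. Choose a unit vector $\phi$ in their span that is orthogonal to $\psi$. The kernel $J^+-J^-$ is supported where $x_1,y_1\le b$ and has operator norm at most $2$. Since $D$ is bounded, Step 1 gives
$$\langle\phi,J^-\phi\rangle\ge\beta-e^{-c_1/b}.$$

Put $g=\phi/\psi$ where $\psi>0$. Expanding the square and using $J^-\psi=\beta\psi$, we obtain
$$\frac12\iint_{B\times B}J^-(x,y)\psi(x)\psi(y)\big(g(x)-g(y)\big)^2\le\beta-\langle\phi,J^-\phi\rangle\le e^{-c_1/b}.$$
Here $J^-$ vanishes almost everywhere between $\{\psi=0\}$ and $\{\psi>0\}$, and the block on $\{\psi=0\}$ contributes a non-negative amount to the middle expression.

By Step 2 and (5), $I_{b/2}(g)$ is exponentially small in $1/b$. By thm. (19) and the bound on $\|\psi\|_\infty$, there are constants $m_b$ with $\|\phi-m_b\psi\|_{L^2(B)}\to0$. This is impossible, because $\phi$ and $\psi$ are orthonormal and both have mass tending to $1$ in $B$.

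Thus $J$ has exactly two eigenvalues that are at least $\beta$, counted with multiplicity. They are its simple largest eigenvalue and the odd eigenvalue $\beta$. By Step 1, $\psi$ does not vanish identically on $D_\varepsilon$. ∎

**Proof.** *(Theorem 6)* Fix a small $\varepsilon$, and let $\psi$ be the second unit eigenfunction of $K_\varepsilon$. By lems. (20, 21), it is the unique maximizer, up to sign, of the Rayleigh quotient among odd unit functions. The kernel in (3) is non-negative, so $|\psi|\operatorname{sign}(x_1)$ is also a maximizer. We may therefore assume $\psi\ge0$ on $D_+$. By lem. (17), $\psi>0$ throughout $D_\varepsilon$.

Expand $\mathbf 1\{\varrho\le\varepsilon\}=\sum_j\beta_j\psi_j\otimes\psi_j$ in $L^2(\nu\otimes\nu)$, summing over the non-zero eigenvalues. Put $u_j=n^{-1/2}(\psi_j(X_i))_{i\in\mathcal G}$. By prop. (13), any finite collection of these vectors is asymptotically orthonormal. By the same proposition and cor. (15a), for every finite index set $N$,
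$$\Big\|\frac{A^{(r)}}n-\sum_{j\in N}\beta_ju_ju_j^{\mathsf T}\Big\|_{\mathrm{Frob}}^2\longrightarrow\sum_{j\notin N}\beta_j^2$$
in probability. The right side can be made arbitrarily small.

The second eigenvalue of $K_\varepsilon$ is positive, simple and isolated. Weyl's inequality and the Davis–Kahan theorem now show that $\sqrt n$ times the second unit eigenvector of $A^{(r)}$ tracks $\psi$, up to sign. Apply cor. (15c) with $O=D_\varepsilon$, and use (2). ∎

## 6. Conclusions

For $s>0$, the giant component, weak recovery and efficient weak recovery have the same critical radius, $t_cn^{-1/d}$. The optimal overlap is $q^*$, which is the overlap obtained by placing every vertex of a giant on its correct side of the separating hyperplane and guessing the rest. This settles the threshold conjecture of [2] for all parameters.

For graph powering itself, the result is not quite complete. Thm. (6) omits $s=2$, the boundary case $\lambda(0)=\lambda_c$, and a null set of values of $t$ when $s<2$. The last set would be empty if $\theta$ and $\mu$ were differentiable above $\lambda_c$. We have also taken $r$ proportional to $n^{1/d}$, the order of a typical distance in the giant, and we make no claim about its ratio to the diameter.

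## 7. Appendix

### 7.1 Graph

**Lemma 22.** *Fix $\ell\ne\lambda_c$. W.h.p., every finite component of $\mathcal P_\ell$ meeting $B(0,\log n)$ has diameter at most $\sqrt h$. If $\ell>\lambda_c$, then w.h.p. every point of this ball is within $\sqrt h$ of $\mathcal C_\ell$. In that case, for each bounded set $U$,*
$$\max_{u,v\in\mathcal C_\ell\cap U}\big|h\operatorname{dist}_{\mathcal P_\ell}(u,v)-\mu(\ell)|u-v|\big|\to0$$
*in probability. Moreover, $\mu$ is non-increasing.*

**Proof.** Rescale to connection radius $1$. The ball is covered by polynomially many unit balls. For $\ell<\lambda_c$, use thm. (4b), the Mecke formula and a union bound.

For $\ell>\lambda_c$, let $R=h^{-1/2}/(4\sqrt d)$. About the center of each unit ball, apply thm. (4c) to the cubes of half-side $R,2R,4R,\dots$. The total failure probability tends to $0$. The large components of successive cubes are nested, so they lie in the infinite component. Any component of diameter at least $R$ meeting the unit ball has a connected piece of diameter at least $R/4$ in the first cube, and is therefore infinite. This proves the first two assertions.

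Return to the original scale. For pairs with $|u-v|\ge\sqrt h$, the distance estimate follows from thm. (4d), the Mecke formula and a union bound. A closer pair can be joined through a third point of $\mathcal C_\ell$ at distance between $2\sqrt h$ and $6\sqrt h$ from each. Such a point exists by the second assertion.

Finally, let $\ell<\ell'$. Apply the distance estimate, in both $\mathcal P_\ell$ and $\mathcal P_{\ell'}$, to points of $\mathcal C_\ell$ near $0$ and $e_1$. Adding points cannot increase their distance, so $\mu(\ell')\le\mu(\ell)$. ∎

### 7.2 Metric

The assumptions of sec. (4) are in force.

**Lemma 23.** *If $\gamma\subset\overline D$ is a rectifiable path between $x,y\in D$, then $\varrho(x,y)\le\int_\gamma\mu_+(\lambda)$.*

**Proof.** Let $\Phi_u$ be the flow of $\nabla\lambda$ for time $u>0$. It is $e^{Cu}$-Lipschitz, and it maps $\overline D$ into $D$ because $\lambda_c$ is a regular value. Away from the finitely many critical points, $\lambda(\Phi_uz)>\lambda(z)$, so $\mu_-(\lambda(\Phi_uz))\le\mu_+(\lambda(z))$. A rectifiable path has zero length on any finite set. Hence
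$$\int_{\Phi_u\gamma}\mu_-(\lambda)\le e^{Cu}\int_\gamma\mu_+(\lambda).$$
The weight is bounded near $x$ and $y$, so reconnecting the endpoints costs $O(u)$. Let $u\downarrow0$. ∎

**Lemma 24.** *On each component of $D$, the metric $\varrho$ is locally Lipschitz. For $x\in D$ and $L<\infty$, the sphere $\{y:\varrho(x,y)=L\}$ is Lebesgue null.*

**Proof.** The first assertion holds because the weight is locally bounded.

Fix $y\ne x$ in the component of $x$, and let $\delta>0$ be small. Take a path from $x$ to $y$ whose cost is within $\delta/2$ of the infimum, and a point $y'$ on it with $|y-y'|=\delta$. Since the weight is at least $1$, we have $\varrho(x,y')\le\varrho(x,y)-\delta/2$. Thus the gradient of $\varrho(x,\cdot)$ is non-zero wherever it exists away from $x$. The gradient of a locally Lipschitz function exists and vanishes almost everywhere on each of its level sets. These level sets must therefore be null. ∎
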